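# Noise Laws that Permit Consistent Estimation of a Dynamical Map

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown Borel map $F:\mathbb{R}^d\to\mathbb{R}^d$ is to be estimated from one trajectory of an integrable, stationary ergodic process $X_{i+1}=F(X_i)+Z_{i+1}$ with centered i.i.d. noise. Consistency means convergence in measure under the law of $X_0$. It is shown that, for a given noise law, a single scheme can be consistent for all such processes if and only if the law has a non-zero absolutely continuous part. In that case an ordinary histogram is strongly consistent. If $F(X_0)$ has a density, the same histogram is strongly consistent whenever the noise satisfies Cramér's condition, as many singular laws do. This condition is also necessary for families of noise laws that are closed under absolute continuity. For bounded processes the histogram converges in $L_2$. The results extend a theorem of Nobel for bounded processes with absolutely continuous noise.

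## 1 Introduction

Dynamical noise has two effects on the problem of recovering a map from its iterates. It corrupts each observed value of the map, which can be remedied by averaging. It also spreads the observations over the state space, which can be of essential help. When the map is only measurable, a finite trajectory says nothing certain about the points it has missed, and ergodicity gives no indication of the scale at which the trajectory can be trusted. It is natural to ask how much spreading is needed.

### 1.1 Overview

Nobel [16, Theorem 2] showed that a measurable map $F$ can be estimated from a bounded, stationary ergodic process $X_{i+1}=F(X_i)+Z_{i+1}$ if the centered i.i.d. noise has a density. The present paper determines how far the assumption on the noise can be relaxed. Boundedness is replaced by a finite first moment, in which case convergence is in measure. There are two thresholds.

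1. If $F$ is unrestricted, estimation is possible exactly when the noise law is not singular. For every singular law it is impossible, even if the law is known and $F$ is bounded.
2. If $F(X_0)$ has a density, it suffices that the characteristic function of the noise be bounded away from one in modulus at infinity. This is Cramér's condition. If it fails, an arbitrarily small reweighting of the noise law makes estimation impossible.

One histogram, with a bandwidth chosen as for independent data, serves in both positive statements. The reweighting in the second statement cannot in general be omitted: for a known, purely atomic noise law whose atoms are dense in a ball, weakly consistent estimation is possible whenever $F(X_0)$ has a density.

Earlier consistency results that allow singular noise rest on other information. Nobel and Adams [17], Adams and Nobel [2], and Nobel [16, Section 5.1] require the law of $X_0$ to be comparable, with a known constant, to a known measure. Yakowitz *et al.* [21] assume a Lipschitz regression function. Regularity assumptions also appear in the work on ergodic and Harris recurrent processes in [6, 20]. Steinwart, Hush and Scovel [19] treat measurable functions, with a regularization that depends on the process or on its mixing rate. Kachaiev, Villa and Rosasco [10] obtain universal consistency for uniformly geometrically ergodic chains. Further references may be found in the survey [13].

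On the negative side, no density or regression scheme is consistent for every ergodic process (Adams and Nobel [1], Nobel [15]). Hanneke [7] showed that no inductive rule learns every noiseless target under every process for which learning is possible. These results do not prescribe the noise. Here each counterexample must be an autoregression driven by a given law.

That an absolutely continuous component regularizes a Markov chain is a classical idea (see Meyn and Tweedie [14]), and sufficiency in the first statement is the easiest of the results. The main contributions are the theorem under Cramér's condition, which covers chains that are not Harris recurrent, and the two converses.

### 1.2 Outline

Section 2 fixes the model and the terminology. Histogram estimates are analyzed in Section 3. The converses are stated in Section 4 and reduced there to a single proposition, which is proved in Section 5.

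## 2 The Dynamical Noise Model

Let $\lambda$ be Lebesgue measure on $\mathbb{R}^d$ and $\|\cdot\|$ the Euclidean norm. Write $\|\cdot\|_1$ both for the norm of $L_1(\lambda)$ and for the total variation norm $\sup_{|u|\le1}\int u\,dm$ of a signed measure $m$. Let $\tau_z a(x)=a(x-z)$. Unless stated otherwise, densities and singularity refer to $\lambda$.

**Definition:** A *noise law* is a probability measure $\nu$ on $\mathbb{R}^d$ with finite first moment and mean zero. A *system* with noise law $\nu$ consists of a Borel map $F:\mathbb{R}^d\to\mathbb{R}^d$ and a stationary ergodic process $\{X_i\}$ such that $E\|X_0\|<\infty$ and
$$X_{i+1}=F(X_i)+Z_{i+1},\qquad i\ge0, \tag{1}$$
where $Z_1,Z_2,\ldots$ are i.i.d. with law $\nu$ and independent of $X_0$. The laws of $X_0$ and $F(X_0)$ are denoted by $\mu$ and $\rho$, so that $\mu=\rho*\nu$. The system is *bounded* if $X_0$ is bounded, and *non-collapsing* if $\rho$ has a density.

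For instance, a system is non-collapsing if $\mu$ has a density and preimages of null sets under $F$ are null.

**Definition:** A *scheme* is a sequence of Borel functions $F_n$, giving estimates $\hat F_n(x)=F_n(x;X_0,\ldots,X_n)$. It is *strongly consistent* for a system if
$$L(\hat F_n)=\int\min\{1,\|\hat F_n-F\|\}\,d\mu\to0$$
with probability one, and *weakly consistent* if the convergence holds in probability.

Convergence in $L_2(\mu)$ implies convergence in this sense, so the negative results below also apply to squared error. The result to be improved is the following.

**Theorem A** (Nobel [16]) *There is a scheme such that $\int\|\hat F_n-F\|^2d\mu\to0$ with probability one for every bounded system whose noise law has a density.*

**Definition:** A probability measure $\sigma$ satisfies *Cramér's condition* if
$$\kappa(\sigma)=\limsup_{\|\xi\|\to\infty}|\hat\sigma(\xi)|<1,\qquad\text{where }\ \hat\sigma(\xi)=\int e^{-2\pi i\xi\cdot z}\,\sigma(dz).$$

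**Example:** Every law with a non-zero absolutely continuous part satisfies Cramér's condition, and no purely atomic law does. The uniform law on a sphere in dimension $d\ge2$ is singular and has $\kappa=0$. The Cantor law, that of $\sum_{k\ge1}\pm3^{-k}$ with independent fair signs, is singular and has $\kappa\le2^{-1/2}$. Indeed, for $|\xi|\ge1$ one of the angles in $\prod_k\cos(2\pi|\xi|3^{-k})$ lies in $[\pi/4,3\pi/4)$.

## 3 Consistency of Histogram Estimates

Let $\pi_n$ be the partition of $\mathbb{R}^d$ into the half-open cubes of the grid $h_n\mathbb{Z}^d$, where
$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty. \tag{2}$$
Let $\pi_n[x]$ be the cube containing $x$. With the convention $0/0=0$, put
$$\hat F_n(x)=\frac{\sum_{i=0}^{n-1}X_{i+1}I\{X_i\in\pi_n[x]\}}{\sum_{i=0}^{n-1}I\{X_i\in\pi_n[x]\}}. \tag{3}$$

**Theorem 1** *Under (2), the estimates (3) are strongly consistent for every system such that either*

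*(a) $\nu$ has a non-zero absolutely continuous part, or*

*(b) $\nu$ satisfies Cramér's condition and the system is non-collapsing.*

*If in addition the system is bounded, then $\int\|\hat F_n-F\|^2d\mu\to0$ with probability one.*

**Remark:** Let $F(x)=x \bmod 1$, let $\nu$ be the Cantor law, and let $\rho$ be uniform on $[0,1)$. This system falls under (b). Every convolution power of $\nu$ is singular, so all the $n$-step transition probabilities are singular with respect to $\mu$. The chain is therefore neither Harris recurrent nor absolutely regular.

### 3.1 Proof of Theorem 1

Extend the process to negative times and set $Y_i=F(X_{i-1})$, so that $X_i=Y_i+Z_i$. Let $\mu_n$ and $\rho_n$ be the empirical measures of $X_0,\ldots,X_{n-1}$ and of $Y_0,\ldots,Y_{n-1}$. For a ball $Q$, let $\pi_n(Q)$ be the set of cubes that meet $Q$. Their number is $N_n=O(h_n^{-d})=o(n)$. Define
$$\Delta_n(Q)=\sum_{C\in\pi_n(Q)}|\mu_n(C)-\mu(C)|,\qquad p_n=n^{-2}2^{-N_n},\qquad \delta_n=\Big(\frac2n\log\frac1{p_n}\Big)^{1/2},$$
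and note that $\delta_n\to0$. Three lemmas are needed. Their proofs follow that of the theorem.

**Lemma 1** *For every system and every $\epsilon>0$ there is a ball $Q$ such that $\limsup_n\,(L(\hat F_n)-\Delta_n(Q))\le\epsilon$ with probability one.*

The second lemma says that conditioning on an event that is not too rare has little effect on the average transition, in either direction of time. Conditioning of this kind goes back to Csiszár [4] and Marton [12].

**Lemma 2** *Let $A$ be an event with $\mathbb{P}(A)\ge p_n$. Put $\mu_A=E(\mu_n\mid A)$ and $\rho_A=E(\rho_n\mid A)$. Then $g=d\mu_A/d\mu$ and $f=d\rho_A/d\rho$ exist and are bounded, and*
$$\|\mu_A-\rho_A*\nu\|_1\le\delta_n,\qquad \iint|f(y)-g(y+z)|\,\rho(dy)\,\nu(dz)\le2\delta_n. \tag{4}$$

**Lemma 3** *Let $\sigma$ be a probability measure with $\kappa=\kappa(\sigma)<1$, and let $z\mapsto[z]$ be a Borel map with finitely many values. There is a constant $R\in(0,\infty)$, depending only on $\sigma$ and $[\cdot]$, with the following property. If a probability density $a$ and non-negative integrable functions $c_{[z]}$ satisfy $\int\|\tau_za-c_{[z]}\|_1\,\sigma(dz)\le\eta$, then*
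$$\|\tau_ta-a\|_1\le R\|t\|+6\sqrt{\eta/(1-\kappa)}\quad\text{for every }t\in\mathbb{R}^d.$$

The following standard fact will also be used: if probability measures $m_n$ converge weakly to $m$, then
$$\|m_n*k-m*k\|_1\to0\quad\text{for every }k\in L_1(\lambda). \tag{5}$$
For continuous $k\ge0$ with compact support this follows from Scheffé's lemma. The general case follows by approximation.

**Proof of Theorem 1:** For a bounded system, $\|\hat F_n-F\|$ is bounded $\mu$-almost everywhere by a constant, so the last assertion follows from the first. By Lemma 1 it is enough to show that $\Delta_n(Q)\to0$ with probability one for each ball $Q$.

Fix $Q$ and $\epsilon>0$. Suppose that events $T_n$ have the following property.

(∗) For all large $n$, every event $A\subseteq T_n$ with $\mathbb{P}(A)\ge p_n$ satisfies $|\mu_A(B)-\mu(B)|\le\epsilon$ for every union $B$ of cubes in $\pi_n(Q)$.

Then each of the $2\cdot2^{N_n}$ events $T_n\cap\{\pm(\mu_n(B)-\mu(B))>\epsilon\}$ has probability less than $p_n$, since otherwise it would violate (∗). A union bound, as in the independent case [5], gives
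$$\mathbb{P}\big(T_n\cap\{\Delta_n(Q)>2\epsilon\}\big)\le2n^{-2}\quad\text{for all large }n. \tag{6}$$
By the Borel–Cantelli lemma, it remains to find events $T_n$ that satisfy (∗) and, with probability one, occur for all large $n$.

*Case (a).* Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the absolutely continuous part and has mass $\alpha>0$. The transition kernel is $P=S_1+S_2$, where $S_r(x,\cdot)=\nu_r(\,\cdot-F(x))$. For $m\ge1$,
$$P^m=S_2^m+\sum_{j=0}^{m-1}S_2^jS_1P^{m-1-j}.$$
For each $j$ the measures $(\mu_nS_2^j)\circ F^{-1}$ have constant mass, and by the ergodic theorem they converge weakly to $(\mu S_2^j)\circ F^{-1}$ with probability one. Convolving with $\nu_1$ and using (5) gives $\|\mu_nS_2^jS_1-\mu S_2^jS_1\|_1\to0$. Since $\mu P^m=\mu$,
$$\limsup_n\|\mu_nP^m-\mu\|_1\le2(1-\alpha)^m$$
with probability one. Choose $m$ to make the right side less than $\epsilon/2$, and let $T_n=\{\|\mu_nP^m-\mu\|_1\le\epsilon/2\}$.

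Let $A$ be as in (∗). By convexity $\|\mu_AP^m-\mu\|_1\le\epsilon/2$. Moreover $\|\rho_A-\mu_A\circ F^{-1}\|_1\le2/n$, so (4) gives $\|\mu_A-\mu_AP\|_1\le\delta_n+2/n$. Hence
$$\|\mu_A-\mu\|_1\le\epsilon/2+m(\delta_n+2/n),$$
and (∗) holds.

*Case (b).* Let $\varphi$ be the density of $\rho$, so that $\psi=\varphi*\nu$ is the density of $\mu$. Let $\kappa=\kappa(\nu)$ and choose $\eta>0$ with $2\eta+6\sqrt{\eta/(1-\kappa)}<\epsilon$. As translation is continuous in $L_1$, there is a Borel map $z\mapsto[z]\in\mathbb{R}^d$ with finitely many values such that $\int\|\tau_z\varphi-\tau_{[z]}\varphi\|_1\,\nu(dz)<\eta$. Define
$$b(x)=\frac1{\psi(x)}\int|\varphi(x-z)-\varphi(x-[z])|\,\nu(dz)$$
where $\psi(x)>0$, and $b(x)=0$ elsewhere. Then $\int b\,d\mu<\eta$.

Let $R$ be the constant of Lemma 3 for $\nu$ and $[\cdot]$. Choose a probability density $k$, supported in $\{\|t\|\le\eta/R\}$, with $\|\varphi*k-\varphi\|_1<\eta$. By the ergodic theorem and (5), the events
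$$T_n=\Big\{\int b\,d\mu_n\le\eta,\ \ \|\rho_n*k-\varphi\|_1\le\eta\Big\}$$
occur for all large $n$ with probability one.

Let $A$ be as in (∗), and let $f$ and $g$ be as in Lemma 2, with $g=0$ where $\psi=0$. Let $a=f\varphi$ be the density of $\rho_A$. After the substitution $x=y+z$, the second inequality in (4) reads
$$\int\|\tau_za-g\,\tau_z\varphi\|_1\,\nu(dz)\le2\delta_n. \tag{7}$$
Consequently
$$\int\|\tau_za-g\,\tau_{[z]}\varphi\|_1\,\nu(dz)\le2\delta_n+\int b\,d\mu_A\le2\delta_n+\eta.$$
Lemma 3 now gives $\|a-a*k\|_1\le\eta+6\sqrt{(\eta+2\delta_n)/(1-\kappa)}$. By convexity $\|a*k-\varphi\|_1\le\eta$. The first inequality in (4) then yields
$$\|\mu_A-\mu\|_1\le\delta_n+\|a-\varphi\|_1\le\delta_n+2\eta+6\sqrt{(\eta+2\delta_n)/(1-\kappa)},$$
which is less than $\epsilon$ for large $n$. ♣

**Proof of Lemma 1:** Put $\eta=\epsilon/4$ and choose $Q$ with $\mu(Q)>1-\eta$. By (1), $F$ is $\mu$-integrable, so there is a continuous $G$ with compact support and $\int\|F-G\|\,d\mu<\eta$. Let $G_n$ be equal, on each cube of $\pi_n$, to the value of $G$ at its center. Then $G_n\to G$ uniformly. By truncating and centering, write $Z_i=Z_i'+Z_i''$, where $Z_i'$ is a bounded function of $Z_i$ with mean zero and $E\|Z_i''\|<\eta$.

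Since $\hat F_n-G_n$ is constant on cubes,
$$L(\hat F_n)\le\int\|F-G_n\|\,d\mu+\eta+\Delta_n(Q)+\sum_{C\in\pi_n(Q)}\Big\|\frac1n\sum_{i=0}^{n-1}(X_{i+1}-G_n(X_i))I\{X_i\in C\}\Big\|.$$
The last sum is at most
$$\int\|F-G_n\|\,d\mu_n+\frac1n\sum_{i=1}^n\|Z_i''\|+\max_s\frac1n\sum_{i=0}^{n-1}s(X_i)\cdot Z'_{i+1}.$$
Here $s$ ranges over the $2^{dN_n}$ functions that equal a vector of signs on each cube of $\pi_n(Q)$ and vanish elsewhere. By the ergodic theorem, each of the first two terms has limit less than $\eta$. By Hoeffding's inequality for martingales [8], the maximum exceeds $t>0$ with probability at most $2^{dN_n}e^{-cnt^2}$, where $c>0$ is a constant. This bound is summable, so the maximum tends to zero with probability one. ♣

**Proof of Lemma 2:** By stationarity, $\mu_A\le\mu/\mathbb{P}(A)$ and $\rho_A\le\rho/\mathbb{P}(A)$, so $f$ and $g$ exist and are bounded. Let $\gamma$ be the law of $(Y_0,X_0)$. Let $\gamma_A$ be the average, over $0\le i<n$, of the conditional laws of $(Y_i,X_i)$ given $A$. Fix a Borel function $u$ with $|u|\le1$, and set
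$$D_i=u(Y_i,X_i)-E(u(Y_i,X_i)\mid Y_i),\qquad D_i'=u(Y_i,X_i)-E(u(Y_i,X_i)\mid X_i).$$
Given $\{X_j:j<i\}$, the variable $D_i$ has mean zero and lies in an interval of length two. The same holds for $D_i'$ given $X_i,Z_{i+1},Z_{i+2},\ldots$, and these variables determine $D_j'$ for $j>i$. Hoeffding's lemma, applied forward in time in the first case and backward in the second, gives $Ee^{tS}\le e^{nt^2/2}$ for $S=\sum_{i=0}^{n-1}D_i$ and for $S=\sum_{i=0}^{n-1}D_i'$. By Jensen's inequality,
$$e^{tE(S\mid A)}\le e^{nt^2/2}/p_n.$$
Taking $t=\delta_n$ gives $E(S\mid A)\le n\delta_n$. As $u$ is arbitrary,
$$\|\gamma_A-f(y)\gamma\|_1\le\delta_n\quad\text{and}\quad\|\gamma_A-g(x)\gamma\|_1\le\delta_n.$$
Passing to second marginals in the first bound gives the first inequality in (4). The triangle inequality gives the second. ♣

**Proof of Lemma 3:** The argument uses weak limits of characters, a standard device in the harmonic analysis of measures [9]. Let $e_\xi(z)=e^{-2\pi i\xi\cdot z}$, and let $\Pi$ be the orthogonal projection of $L_2(\sigma)$ onto the functions of $[z]$. Suppose that $\|\xi_k\|\to\infty$ and $e_{\xi_k}\to\chi$ weakly in $L_2(\sigma)$. Then
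$$\int|\chi|^2d\sigma=\lim_k\lim_l\hat\sigma(\xi_l-\xi_k)\le\kappa.$$
Since $\Pi$ has finite rank, $\Pi e_{\xi_k}\to\Pi\chi$ in norm. By weak compactness it follows that $\limsup_{\|\xi\|\to\infty}\int|\Pi e_\xi|^2d\sigma\le\kappa$. Thus there is $R_0>0$ such that, for $\|\xi\|>R_0$, the squared distance from $e_\xi$ to the range of $\Pi$ is at least $(1-\kappa)/2$.

Let $u=\sqrt a$ and $v_{[z]}=\sqrt{c_{[z]}}$. The inequality $|\sqrt p-\sqrt q|^2\le|p-q|$ and Plancherel's theorem give
$$\eta\ge\iint|e_\xi(z)\hat u(\xi)-\hat v_{[z]}(\xi)|^2\,\sigma(dz)\,d\xi\ge\frac{1-\kappa}2\int_{\|\xi\|>R_0}|\hat u(\xi)|^2d\xi.$$
Separating low and high frequencies, one finds
$$\|\tau_tu-u\|_2\le2\pi R_0\|t\|+2\sqrt{2\eta/(1-\kappa)}.$$
By the Cauchy–Schwarz inequality $\|\tau_ta-a\|_1\le2\|\tau_tu-u\|_2$, so one may take $R=4\pi R_0$. ♣

### 3.2 Use of a Known Noise Law

If the bandwidths may depend on $\nu$, a condition on the closed support of $\nu$ is enough for weak consistency in the non-collapsing case.

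**Theorem 2** *Suppose that some probability measure $\sigma$ on the support of the noise law $\nu$ satisfies Cramér's condition. Then there are bandwidths $h_n$, depending only on $\nu$, such that the estimates (3) are weakly consistent for every non-collapsing system with noise law $\nu$.*

**Proof:** Conditioning on a large ball preserves Cramér's condition, so assume that $\sigma$ has compact support. Let $\kappa=\kappa(\sigma)$. Let $m(r)$ be the infimum of $\nu\{z':\|z'-z\|<r\}$ over $z$ in the support of $\sigma$. By compactness $m(r)>0$ for every $r>0$. Let $h_n\to0$ so slowly that $h_n^{-d}\le n^{1/2}$ and $m(h_n^3)\ge n^{-1/8}$ for large $n$. Then $\delta_n=O(n^{-1/4})$ for each ball $Q$.

Draw $z$ from $\sigma$, and then draw $z'$ from $\nu$ conditioned on $\|z'-z\|<h_n^3$. Call the joint law $\Gamma_n$. For large $n$ its second marginal is at most $n^{1/8}\nu$.

Fix $Q$ and $\epsilon>0$, and take any $\eta>0$ with $3\eta+6\sqrt{\eta/(1-\kappa)}<\epsilon$. Let $\varphi$ and $\psi$ be as in case (b) above. Choose $[\cdot]$ with $\int\|\tau_z\varphi-\tau_{[z]}\varphi\|_1\,\sigma(dz)<\eta^2$, and choose $R$ and $k$ as before, with $\sigma$ in place of $\nu$. Put
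$$b_n(x)=\frac1{\psi(x)}\int|\varphi(x-z')-\varphi(x-[z])|\,d\Gamma_n$$
where $\psi(x)>0$, and $b_n(x)=0$ elsewhere. Then $\int b_n\,d\mu\le\eta^2$ for large $n$.

Let $k_n$ be the uniform density on $[0,h_n^2]^d$, and let $\partial_n$ be the set of $x$ for which $x+[0,h_n^2]^d\not\subseteq\pi_n[x]$. This set fills a fraction at most $dh_n$ of each cube. As $\mu$ has a density, $\mu(\partial_n)\to0$. By Markov's inequality and (5), the events
$$T_n=\Big\{\int b_n\,d\mu_n\le\eta,\ \ \mu_n(\partial_n)\le\eta,\ \ \|\rho_n*k-\varphi\|_1\le\eta\Big\}$$
satisfy $\limsup_n\mathbb{P}(T_n^c)\le\eta$.

Let $A$ be as in (∗), with $a$ and $g$ as before. By (7),
$$\int\|\tau_{z'}a-g\,\tau_{[z]}\varphi\|_1\,d\Gamma_n\le2n^{1/8}\delta_n+\eta.$$
Convolve both functions inside the norm with $k_n$. Since $\|\tau_{z'}k_n-\tau_zk_n\|_1\le2dh_n$, one may then replace $z'$ by $z$ at a cost of $2dh_n$. Thus Lemma 3 applies to $a*k_n$, with $\eta+o(1)$ in place of $\eta$. Also $\|a*k_n*k-\varphi\|_1\le\eta+o(1)$. With (4), it follows that, uniformly in $A$,
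$$\|\mu_A*k_n-\mu\|_1\le\delta_n+\|a*k_n-\varphi\|_1\le2\eta+6\sqrt{\eta/(1-\kappa)}+o(1).$$
For a union $B$ of cubes, $|\mu_A(B)-(\mu_A*k_n)(B)|\le\mu_A(\partial_n)\le\eta$. Hence (∗) holds, and (6) gives $\limsup_n\mathbb{P}\{\Delta_n(Q)>2\epsilon\}\le\eta$. Let $\eta\to0$ and apply Lemma 1. ♣

## 4 Noise Laws that Do Not Permit Estimation

In the next two theorems the scheme is allowed to depend on the noise law.

**Theorem 3** *Let $\nu$ be a singular noise law. No scheme is weakly consistent for every system with noise law $\nu$ and bounded $F$.*

**Theorem 4** *Let $\nu$ be a noise law that violates Cramér's condition, and let $\epsilon>0$. There is a compactly supported noise law $\nu'\le(1+\epsilon)\nu$ such that no scheme is weakly consistent for every bounded system with noise law $\nu'$ in which $F(X_0)$ has a bounded density.*

Together with Theorem 1, these results give the following characterizations. Consistency may be read in either the weak or the strong sense.

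**Corollary 1** *Let $\mathcal N$ be a family of noise laws.*

*(i) Some scheme is consistent for all systems with noise law in $\mathcal N$ if and only if no member of $\mathcal N$ is singular.*

*(ii) Suppose that $\mathcal N$ contains every noise law that is absolutely continuous with respect to one of its members. Then some scheme is consistent for all non-collapsing systems with noise law in $\mathcal N$ if and only if every member of $\mathcal N$ satisfies Cramér's condition.*

**Remarks:** For Cantor noise, and for uniform noise on a sphere in dimension $d\ge2$, estimation is thus possible over the non-collapsing systems but not over all systems. If $\nu$ has finite support, the proof of Theorem 4 gives $\nu'=\nu$. If $\nu$ is purely atomic with atoms dense in a ball, Theorem 2 shows that one cannot take $\nu'=\nu$. For non-collapsing systems with a single known noise law, the results here give sufficient conditions on each side but not a complete characterization.

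Both theorems rest on the existence of a part of the state that the noise leaves untouched.

**Definition:** A noise law $\nu$ has a *noiseless channel* with input $\rho_0$, a compactly supported probability measure on $\mathbb{R}^d$, if there are Borel maps $\theta,\theta':\mathbb{R}^d\to\{0,1\}^{\mathbb N}$ with the following property. For independent $Y\sim\rho_0$ and $Z\sim\nu$, the law of $\theta(Y)$ has no atoms, and $\theta'(Y+Z)=\theta(Y)$ with probability one.

**Proposition 1** *Suppose that $\nu$ has a noiseless channel with input $\rho_0$. There is a constant $C$ such that no scheme is weakly consistent for every system with noise law $\nu$, bounded $F$, and $\rho\le C\rho_0$.*

The proposition is proved in Section 5.

### 4.1 Proof of Theorem 3

It is enough to construct a noiseless channel. The underlying fact is known: Prokaj [18] showed that a singular measure on the line is carried by a set with continuum many disjoint translates. See also Burgess and Mauldin [3]. A direct argument in $\mathbb{R}^d$ follows.

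Let $B$ be a Borel set with $\lambda(B)=0$ and $\nu(B)=1$. By Fubini's theorem $\int\nu(B+t)\,dt=0$, so
$$N=\{t:\nu(B+t)+\nu(B-t)>0\}$$
is a null set. Vectors $t_1,t_2,\ldots$ will be chosen so that, for each $k$, any two sums $\sum_{i\le k}e_it_i$ with different $e\in\{0,1\}^k$ differ by a vector outside $N$. Start with any $t_1\notin N$.

Given $t_1,\ldots,t_k$, let $S_k$ be the set of these sums. Remove from $B$ all the sets $B+y'-y$, with $y\ne y'$ in $S_k$. The remainder has $\nu$-measure one, and its translates by the elements of $S_k$ are disjoint. Choose a compact subset $C_k$ of the remainder with $\nu(C_k)>1-2^{-k}$. Let $d_k>0$ be the least distance between two of the sets $y+C_k$, $y\in S_k$. The requirement on $t_{k+1}$ excludes only a null set, so it can be met with
$$\|t_{k+1}\|\le2^{-k-2}\min\{1,d_1,\ldots,d_k\}.$$
Then $\sum_{i>k}\|t_i\|\le d_k/4$ for every $k$.

Let $e=(e_1,e_2,\ldots)$ be independent fair bits, and let $\rho_0$ be the law of $Y=\sum_ie_it_i$. If $Z\in C_k$, then among the sets $y+C_k$ the one nearest to $Y+Z$ has $y=\sum_{i\le k}e_it_i$. By the Borel–Cantelli lemma this is so for all large $k$, with probability one. Hence $e=\theta'(Y+Z)$ almost surely for a Borel map $\theta'$. By Fubini's theorem there is a point $z_0$ with $e=\theta'(Y+z_0)$ almost surely. Set $\theta(y)=\theta'(y+z_0)$. ♣

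### 4.2 Proof of Theorem 4

As $\kappa(\nu)=1$, there are vectors $\xi_k$ with $\|\xi_k\|\to\infty$ and real numbers $c_k$ such that $\int\cos2\pi(\xi_k\cdot z-c_k)\,\nu(dz)\to1$. Along a subsequence,
$$\operatorname{dist}(\xi_k\cdot z-c_k,\mathbb Z)\to0 \tag{8}$$
for $\nu$-almost every $z$. By Egorov's theorem, (8) holds uniformly on compact sets $K$ with $\nu(K)$ arbitrarily close to one. This is the classical passage from Dirichlet measures to Dirichlet sets [9].

The restriction of $\nu$ to $K$ must now be centered. If $\nu$ is the point mass at zero, take $\nu'=\nu$. Otherwise let $V$ be the linear span of the support of $\nu$, and fix a ball $D$ such that $\int_Dzz^T\,d\nu$ is invertible on $V$. When $\nu(K)$ is close to one, $M_K=\int_{K\cap D}zz^T\,d\nu$ is invertible on $V$, and $v=M_K^{-1}\int_Kz\,d\nu$ is close to zero. Let $\nu'$ be the probability measure proportional to
$$\big(1-(v\cdot z)I\{z\in D\}\big)\,I\{z\in K\}\,\nu(dz).$$
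It has mean zero, and $\nu'\le(1+\epsilon)\nu$ if $\nu(K)$ is close enough to one.

Let $\chi(t)=I\{t \bmod 1\ge1/2\}$ and $\epsilon_k=2^{-k}/10$. If $Y$ is uniform on a bounded set of positive measure, the Riemann–Lebesgue lemma shows that $\xi\cdot Y \bmod 1$ tends in law to the uniform distribution as $\|\xi\|\to\infty$. One may therefore pass inductively to a subsequence such that, for every $k$:

- the distance in (8) is at most $\epsilon_k$ for all $z\in K$;
- the set $B_k=\{y\in[0,1]^d:\operatorname{dist}(\xi_k\cdot y,\frac12\mathbb Z)\le\epsilon_k\}$ has measure at most $5\epsilon_k$;
- each level set of $(\chi(\xi_1\cdot y),\ldots,\chi(\xi_k\cdot y))$ in $[0,1]^d$ has measure at most $(2/3)^k$.

Let $\rho_0$ be uniform on $[0,1]^d\setminus\bigcup_kB_k$, a set of measure at least $1/2$. Define
$$\theta(y)=(\chi(\xi_k\cdot y))_{k\ge1},\qquad\theta'(x)=(\chi(\xi_k\cdot x-c_k))_{k\ge1}.$$
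The first two properties give $\theta'(Y+Z)=\theta(Y)$ for $Y\sim\rho_0$ and $Z\sim\nu'$. The third shows that the law of $\theta(Y)$ has no atoms. Since $\rho_0$ has a bounded density and $\nu'$ has compact support, Proposition 1 gives the theorem. ♣

## 5 Proof of Proposition 1

As in [1, 15, 7], the assumed consistency of a scheme on auxiliary processes is used to make it fail on a limiting one. In an auxiliary system, a certain bit of the state is rarely equal to one, and sets off an alarm whenever it is. The scheme must learn this rule. In the limiting system the same bit equals one half of the time, usually without an alarm, but for long periods it imitates the auxiliary system. The information that separates the two regimes is stored in the state, scrambled by a random permutation.

**Step 1: Encoding.** Let $V_i$, $i\in\mathbb Z$, be i.i.d. *seeds* with values in a space $\mathcal V$. Each $V_i$ consists of independent variables $U_i$, $\alpha_{l,i}$, $r_{l,i}$ and $\beta_{l,i}$, $l\ge1$. The $\beta_{l,i}$ are fair bits and the others are uniform on $[0,1)$. Let
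$$W=\{0,1\}\times\{0,1\}^{\mathbb N}\times\prod_{j\ge1}\{0,\ldots,2^j-1\},$$
with elements $w=(b,a,t)$. Equip $\Omega=W\times\mathcal V^{\mathbb N}$ with the product $m$ of the uniform measures on the finite factors and the laws of the seeds.

Choose a Borel set $D$ with $0<\rho_0(\theta^{-1}D)<1$, and compact sets $K_0\subseteq\theta^{-1}D$ and $K_1\subseteq\theta^{-1}D^c$ of positive $\rho_0$-measure. Let $\rho_1$ be the average of $\rho_0(\cdot\mid K_0)$ and $\rho_0(\cdot\mid K_1)$, and fix $C$ with $4\rho_1\le C\rho_0$.

Two standard facts about Polish spaces are needed [11]. An atomless law can be carried onto any other law by a Borel map, and a conditional distribution can be realized as a Borel function of the conditioning variable and an independent uniform variable.

By the first fact, applied separately on $D$ and $D^c$, there is a Borel map $\Phi$ such that $\Phi\circ\theta$ carries $\rho_0(\cdot\mid K_e)$ onto $m(\cdot\mid b=e)$ for $e=0,1$. Apply the second fact to the law of $Y\sim\rho_1$ given $\Phi(\theta(Y))$, and put $\Theta=\Phi\circ\theta'$. This gives a Borel map $\Psi:\Omega\times[0,1)\to K_0\cup K_1$ with the following property. If $\omega\sim m$, a uniform variable $U$, and $Z\sim\nu$ are independent, then $\Psi(\omega,U)\sim\rho_1$ and, with probability one,
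$$\Theta(\Psi(\omega,U)+Z)=\omega,\qquad\Psi(\omega,U)\in K_{b(\omega)}. \tag{9}$$
If instead the law of $\omega$ is at most $4m$, then (9) still holds and the law of $\Psi(\omega,U)$ is at most $C\rho_0$.

**Step 2: A family of systems.** Put $\zeta_{l,i}=I\{\alpha_{l,i}<2^{-l}\}$. For $q>0$ let $s_{l,i}(q)=\beta_{l,k}$, where $k$ is the last time $k\le i$ at which $\alpha_{l,k}<q$. Thus $s_{l,i}(q)$ is a fair bit that is redrawn with probability $q$ at each step.

A *design* specifies a set $\Lambda\subseteq\mathbb N$. At most one member of $\Lambda$ is a *decoy*, and the others are *traps*. Each trap $l$ has parameters $q_l\in(0,2^{-l}]$ and $j(l)>l$, and the integers $j(l)$ are distinct. Given a design and permutations $H_j$ of $\{0,\ldots,2^j-1\}$, define $w_i=(b_i,(a_{l,i}),(t_{j,i}))\in W$ by
$$b_i=\max_{l\in\Lambda}\zeta_{l,i-1},\qquad
a_{l,i}=\begin{cases}s_{l,i}(2^{-l})&\text{if }l\notin\Lambda,\\ \zeta_{l,i}&\text{if $l$ is the decoy},\\ s_{l,i}(q_l)\oplus\zeta_{l,i}&\text{if $l$ is a trap},\end{cases}$$
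$$t_{j,i}=H_j(J_{j,i}),\qquad
J_{j,i}=\begin{cases}\lfloor2^j\alpha_{l,i}\rfloor&\text{if $j=j(l)$ for a trap $l$},\\ \lfloor2^jr_{j,i}\rfloor&\text{otherwise}.\end{cases}$$
Here $\oplus$ is addition modulo two, and an empty maximum is zero.

The state $w_i$ determines $\zeta_{l,i}$ for each $l\in\Lambda$. This is clear for the decoy, and for a trap with $j=j(l)$ one has $\zeta_{l,i}=I\{H_j^{-1}(t_{j,i})<2^{j-l}\}$. Hence $w_i$ determines $b_{i+1}$ and all the bits $s_{l,i}$ that are in use. It follows that $w_{i+1}$ is a Borel function of $w_i$ and $V_{i+1}$. Thus
$$\omega_i=(w_i,V_{i+1},V_{i+2},\ldots)$$
satisfies $\omega_{i+1}=T\omega_i$ for a Borel map $T:\Omega\to\Omega$.

Given all the variables $\alpha$ and $r$, the bits $a_{l,0}$ other than the decoy are independent and fair. The $t_{j,0}$ are independent and uniform, because they are computed from distinct members of these variables. So the coordinates of $w_0$ are independent and uniform, with the exception of at most two bits. As $w_0$ is independent of $U_0,V_1,V_2,\ldots$, the law of $\omega_0$ is at most $4m$, and $\omega_0$ is independent of $U_0$.

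Let $Z_i$, $i\in\mathbb Z$, be i.i.d. with law $\nu$ and independent of the seeds. Write $U(\omega)$ for the $U$-coordinate of the first seed in $\omega$, and define
$$X_i=\Psi(\omega_i,U_i)+Z_i,\qquad F(x)=\Psi\big(T\Theta(x),\,U(\Theta(x))\big).$$
By (9), with probability one
$$F(X_i)=\Psi(\omega_{i+1},U_{i+1})\in K_{b_{i+1}},$$
so (1) holds. The process $\{X_i\}$ is a stationary function of an i.i.d. sequence, and is therefore ergodic. Every design and every choice of permutations thus gives a system with noise law $\nu$, bounded $F$, and $\rho\le C\rho_0$.

**Step 3: A guessing problem.** Suppose that a scheme is weakly consistent for all these systems. From now on let the $H_j$ be independent uniform random permutations, independent of the seeds and the noise. An asterisk will denote a copy of the process built from the same permutations and from fresh seeds and noise.

Let $\hat b_n=1$ if $\hat F_n(X_0^*)$ is closer to $K_1$ than to $K_0$, and $\hat b_n=0$ otherwise. If $\hat b_n\ne b_1^*$, then $\|\hat F_n(X_0^*)-F(X_0^*)\|$ is at least half the distance between $K_0$ and $K_1$, which is positive. Consistency for each choice of permutations, together with dominated convergence, gives
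$$\mathbb{P}\{\hat b_n\ne b_1^*\}\to0\quad\text{for every design}. \tag{10}$$
The guess $\hat b_n$ is a function, the same for all designs, of the *record*
$$\mathcal R_n=\big(w_0,\ldots,w_n,\ w_0^*;\ \ (V_i)_{i\ge1},\ (V_i^*)_{i\ge1},\ U_0,\ U_0^*,\ Z_0,\ldots,Z_n,\ Z_0^*\big).$$

Two observations allow different designs to be compared. First, the bits $\beta_{l,k}$ and $\beta^*_{l,k}$ with $k\le0$ enter the record only through the initial bits $s_{l,0}$ and $s^*_{l,0}$. In every design these are independent fair bits, independent of the other variables from which the record is built. In computing the law of the record, one may therefore replace them by fresh fair bits $s_l$ and $s_l^*$, common to all designs. This is done from now on.

Second, suppose that for every $j$ in a set $\mathcal J$ the formula for $J_j$ is switched from one of its two forms to the other, while the $b$ and $a$ coordinates of the record are left as they are. Then $\mathbb{P}\{\hat b_n=1\}$ changes by at most
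$$(n+2)^2\sum_{j\in\mathcal J}2^{-j}. \tag{11}$$
This is the familiar birthday bound for random permutations. Condition on everything except the permutations. This fixes all entries of the record other than the $t$ coordinates, which are then independent for different $j$. If $J_{j,0},\ldots,J_{j,n},J^*_{j,0}$ are distinct, their images under $H_j$ form a uniformly distributed tuple of distinct elements, whichever formula is used. Under each formula a coincidence has probability at most $\binom{n+2}2 2^{-j}$, and (11) follows.

**Step 4: Adding one trap.** Take a design with finitely many traps and no decoy, and let $l$ exceed all of its traps and their parameters $j$. It will be shown that, for every sufficiently large $n$, one can add $l$ as a trap so that
$$\mathbb{P}\{\hat b_n=1\}\ge1/5. \tag{12}$$

First add $l$ as a decoy. Let $\mathcal R_n^\circ$ be the resulting record with the entry $a^*_{l,0}$ overwritten by $1$. Then $\mathcal R_n^\circ$ is independent of $(\alpha^*_{l,0},s_l,s_l^*)$. On the event $\{\zeta^*_{l,0}=1\}$, which has probability $2^{-l}$, it is the true record and $b_1^*=1$. Hence
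$$\mathbb{P}\{\hat b_n(\mathcal R_n^\circ)=0\}\le2^l\,\mathbb{P}\{\hat b_n\ne b_1^*\}.$$
By (10) this is at most $1/10$ for all large $n$. Fix such an $n$.

Now make $l$ a trap instead, with parameters $q$ and $j$. The event
$$\{s_l=0,\ \ s_l^*\oplus\zeta^*_{l,0}=1\}$$
has probability $1/4$ and is independent of $\mathcal R_n^\circ$. Suppose that it occurs and that $\alpha_{l,i}\ge q$ for $1\le i\le n$. Then $a_{l,i}=\zeta_{l,i}$ for $0\le i\le n$, and $a^*_{l,0}=1$. The record of the new design, with $J_j$ switched back to $\lfloor2^jr_{j,i}\rfloor$, is then equal to $\mathcal R_n^\circ$. By (11), in the new design
$$\mathbb{P}\{\hat b_n=1\}\ge\frac14\cdot\frac9{10}-nq-(n+2)^22^{-j}.$$
Taking $q$ small and $j$ large gives (12).

**Step 5: Passage to the limit.** Start from the empty design and $l_1=4$. At stage $k$, use Step 4 to add the trap $l_k$ so that (12) holds at a time $n_k\ge k$. Call the resulting design $\mathcal D_k$. Then choose $l_{k+1}>j(l_k)$ so large that
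$$(n_k+3)^2\,2^{1-l_{k+1}}\le1/30.$$
Let $\mathcal D$ be the design that contains all these traps.

Compare $\mathcal D$ with $\mathcal D_k$ at time $n=n_k$. The $b$ and $a$ coordinates of their records agree unless, for some $l\ge l_{k+1}$, one of the $n+4$ variables
$$\zeta_{l,-1},\ldots,\zeta_{l,n},\ \zeta^*_{l,-1},\ \zeta^*_{l,0}$$
equals one. This has probability at most $(n+4)2^{1-l_{k+1}}$. The formulas for $J_j$ differ only for $j>l_{k+1}$. By (11), the two values of $\mathbb{P}\{\hat b_n=1\}$ therefore differ by at most
$$\big(n+4+(n+2)^2\big)2^{1-l_{k+1}}\le1/30.$$
Under $\mathcal D$ it follows that $\mathbb{P}\{\hat b_{n_k}=1\}\ge1/6$ for every $k$. On the other hand, $\mathbb{P}\{b_1^*=1\}\le\sum_{l\ge4}2^{-l}=1/8$. Hence $\mathbb{P}\{\hat b_{n_k}\ne b_1^*\}\ge1/24$ for every $k$, which contradicts (10). ♣
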